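# Limits of Stability for Equivariant Graph Signal Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models that combine a reference graph filter with a graph neural network (GNN) admit Wasserstein stability bounds, and recent work designs the filter to shrink these bounds. We ask how much stability any design can achieve once the model must also generate its target. Consider a dense random graph on $N$ nodes with independent edges, and a target distribution that breaks a symmetry of the graph's law. Let training select a permutation-equivariant generator from a fixed family of size $2^B$. We prove that, with high probability, a worst-case relative perturbation of the normalized Laplacian of size $O(N^{-3/4}\min\{B+\ln N,N\}^{1/4})$ makes the generator fail. For the balanced two-community block model with fixed edge probabilities and opposite community means, we determine the optimal robustness radius for every $B\ge1$: it is $N^{-3/4}\min\{B,N\}^{1/4}$, up to a factor $O(\ln N)$. In that model, a five-layer GNN flow with polynomial width and $O(\ln N)$ trained bits attains the exponent $3/4$, for any polynomial reference filter. The main tool is a transportation inequality for random graphs in spectral norm.

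## I. Introduction

A model that generates signals on a graph is usually given an inexact copy of that graph. Schmidt and Mateos [1] bound the resulting Wasserstein error for dynamics driven by a reference filter and a GNN, extending [2], [3]. They then choose the filter that minimizes its contribution to the bound. The GNN's contribution is left to regularization during training. This leaves open how stable the complete model can be while it still generates the right distribution.

**Equivariance and symmetry breaking.** The synthetic benchmark of [1] contains an obstruction. Its graph has two statistically identical communities, and its signals have mean $+1$ on one and $-1$ on the other. An equivariant model that starts from white noise has no access to node labels. It must tell the communities apart through the random fluctuations of the observed graph, and small perturbations can imitate those fluctuations.

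**Contributions in context.** We measure this obstruction by the largest perturbation that a trained model can tolerate. Let $B$ be the number of bits that training may set after seeing the graph.

1. On dense random graphs with independent edges, an equivariant generator of a symmetry-breaking target has radius $O(N^{-3/4}\min\{B,N\}^{1/4})$ (Theorem 2). This holds for every filter, architecture and regularizer, and needs no Lipschitz assumption.
2. On the two-community benchmark, a wide GNN flow attains the exponent $3/4$ with any polynomial reference filter (Theorem 3).
3. On the same benchmark, general equivariant generators attain the entire tradeoff in $B$, up to a factor $O(\ln N)$ (Theorem 4).

The closest earlier obstruction is the quantitative Curie principle of Kaba and Ravanbakhsh [5]: a Lipschitz equivariant map sends nearly symmetric inputs to nearly symmetric outputs. On the benchmark it compares a graph with its own relabeling, which only limits the radius to $O(N^{-1/2})$. We find that this scale is reached only by models that store about $N$ bits of the graph or more.

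Our argument follows the use of concentration of measure to limit robustness [6], [7]. Those results do not give the correct rate here. Hamming concentration, as in [6], produces $O(N\sqrt B)$ edge flips without controlling their positions, which again gives no better than $N^{-1/2}$. The Euclidean isoperimetry assumed in [7] would suggest a radius of $\sqrt B/N$, and Theorem 3 shows this to be false. We instead analyze Marton's coupling [8] in the Schatten-4 norm (Theorem 1). To our knowledge, this inequality and the resulting exponent are new.

The constructions borrow two ideas: distinguishing the nodes of a random graph through top degrees and adjacency to a few anchors [9], and using random features as node identifiers [10].

**Paper outline.** Section II states the problem. Section III presents the limits, and Section IV gives the generators that attain them. Section V concludes. Proofs are collected in the appendices.

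## II. Preliminaries and Problem Statement

### A. Graphs and Perturbations

An unweighted graph $G$ on $N$ nodes has adjacency matrix $A$, degrees $d_i$, degree matrix $D$, and normalized Laplacian $L=I-S$, where $S=D^{-1/2}AD^{-1/2}$. Every nonzero entry of $S$ is at least $1/N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal S$ for the symmetric $N\times N$ matrices.

For a permutation matrix $P$, let $L^P=P^\top LP$. For a distribution $\nu$, let $\nu^P$ be the law of $P^\top x$ when $x\sim\nu$.

We consider three sets of perturbations:

$$
\begin{aligned}
\mathcal R_\varepsilon(L)&=\{L+\tfrac12(EL+LE):E\in\mathcal S,\ \|E\|\le\varepsilon\},\\
\mathcal U_\varepsilon(L)&=\{\tilde L\in\mathcal S:\|\tilde L-L\|\le\varepsilon\},\\
\mathcal F_\varepsilon(L)&=\{\tilde L\in\mathcal U_\varepsilon(L):\tilde L\text{ is the normalized Laplacian of an unweighted graph}\}.
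\end{aligned}
$$

The first is the relative model of [1], [4], and the third describes edge insertions and deletions. Since $\|L\|\le2$, both lie in $\mathcal U_{2\varepsilon}(L)$. We prove impossibility for each of $\mathcal R$ and $\mathcal F$, and robustness against all of $\mathcal U$.

### B. Equivariant Generators

**Definition 1.** A *generator* is a map $\pi$ from $\mathcal S$ to distributions on $\mathbb R^N$ with finite second moment. It is *equivariant* if $\pi(L^P)=\pi(L)^P$ for all $L$ and $P$.

The models of [1] draw $x_0\sim p_0$ and output the law at time $1$ of

$$
dx_t=\big[H_t(L)x_t+\alpha_t+u_t^\theta(x_t;L)\big]dt+\Sigma_t\,dw_t. \tag{1}
$$

Here $H_t$ is a polynomial graph filter, $u^\theta_t$ is a GNN, and $\alpha_t,\Sigma_t$ are invariant under permutations. By [1, Prop. 1], relabeling $x_0$ and $L$ relabels the law of the solution. Hence (1) is an equivariant generator whenever $p_0$ is permutation invariant.

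A *$B$-bit family* is a set of at most $2^B$ equivariant generators, fixed before the graph is drawn. It may depend on $N$, the target, and the law of the graph. Training may select a member in any way after seeing $G$. For example, an architecture with $m$ weights stored at 32-bit precision has $B=32m$. We allow $B=\infty$, meaning an unrestricted family.

### C. Problem Formulation

Let $G$ have independent edges, each with probability at least a constant $q>0$. Let $\Pi$ be a permutation with $(\mathbb EA)^\Pi=\mathbb EA$, and let the target $p_1$ satisfy

$$
\omega:=\tfrac12W_2(p_1,p_1^\Pi)>0. \tag{2}
$$

**Definition 2.** A generator $\pi$ is *reliable* on a set $\mathcal N\subseteq\mathcal S$ if $W_2(\pi(\tilde L),p_1)<\omega$ for all $\tilde L\in\mathcal N$.

**Example 1 (Two-community benchmark).** Split the nodes into halves $V_+$ and $V_-$, and let $\mu_i=\pm1$ on $V_\pm$. Edges have probability $p$ within a half and $q$ across, where $0<q<p<1$ are fixed. Take $p_0=\mathcal N(0,I)$ and $p_1=\mathcal N(\mu,I)$, and let $\Pi$ swap the halves. This is the synthetic task of [1] with $N$ allowed to grow. Here $\omega=\sqrt N=W_2(p_0,p_1)$, so an unreliable generator can be made no better than the untouched noise.

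The *optimal radius* $\varepsilon^\star(N,B)$ is the supremum of those $\varepsilon$ for which some $B$-bit family contains, with probability at least $1/2$, a member that is reliable on $\mathcal R_\varepsilon(L)$. Our goal is to determine it.

Throughout, $c,C,c_0,c_1,\dots$ are positive constants that depend only on $q$, and on $p$ in Example 1. The size $N$ is sufficiently large in terms of these parameters.

## III. Stability Limits

### A. Isoperimetry in Spectral Norm

We first show that two sets of graphs, neither too small, must be close in spectral norm.

**Theorem 1.** *Let $\mathbb P$ be any law on $N$-node graphs with independent edges. For every law $\mathbb Q$ with $\kappa=\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$, there is a coupling of adjacency matrices $X\sim\mathbb P$ and $Y\sim\mathbb Q$ with*

$$
\mathbb E\|X-Y\|\le\sqrt\kappa+\big(4N(\kappa+\sqrt\kappa)\big)^{1/4}. \tag{3}
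$$

*Consequently, if $1\le z\le N$ and $\mathbb P(\mathcal A),\mathbb P(\mathcal A')\ge e^{-z}$, then some $A\in\mathcal A$ and $A'\in\mathcal A'$ satisfy $\|A-A'\|\le6(Nz)^{1/4}$.*

*Proof.* See Appendix A.

The order $(Nz)^{1/4}$ cannot be improved. With edge probability $1/2$, the events that $d_1$ lies $c\sqrt{Nz}$ above or below its mean each have probability at least $e^{-z}$. Passing from one to the other changes $2c\sqrt{Nz}$ entries of a single row, which costs at least $\sqrt{2c}\,(Nz)^{1/4}$ in spectral norm. Dividing by the degree scale $N$ gives the exponent $3/4$.

### B. A Limit for All Equivariant Generators

Nearby graphs need not be relative perturbations of each other. Indeed, if $Lv=0$, then $v^\top\tilde Lv=0$ for all $\tilde L\in\mathcal R_\varepsilon(L)$, whereas changing degrees typically moves the kernel. It suffices that nearby graphs share a relative perturbation.

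Call a graph *typical* if

$$
\max_i|d_i-\mathbb Ed_i|\le\sqrt{N\ln N},\qquad \|A-\mathbb EA\|\le C_0\sqrt N .
$$

For a suitable absolute constant $C_0$, the second condition holds with probability at least $1-4e^{-N}$ [12, Cor. 4.4.8]. With Hoeffding's inequality, $G$ is then typical with probability at least $1-3/N$.

**Lemma 1.** *If $G,G'$ are typical and $\varepsilon\ge C\|A-A'\|/N$, then $L'\in\mathcal F_\varepsilon(L)$ and $\mathcal R_\varepsilon(L)\cap\mathcal R_\varepsilon(L')\ne\emptyset$.*

*Proof.* See Appendix B.

**Theorem 2.** *In the setting of Section II-C, fix a $B$-bit family and $z\ge1$, and let*

$$
\varepsilon=C\,N^{-3/4}\min\{B+z,N\}^{1/4}. \tag{4}
$$

*With probability at least $1-e^{-z}-3/N$, no member of the family is reliable on $\mathcal R_\varepsilon(L)$, and none is reliable on $\mathcal F_\varepsilon(L)$.*

*Proof.* See Appendix C.

### C. Consequences for Wasserstein Bounds

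The analysis in [1] first aligns the two graphs by the permutation $P_0$ that minimizes the relative error. The next lemma shows that no relabeling occurs at the scales of interest. It is a block-model version of the known robust asymmetry of random graphs [11].

**Lemma 2.** *In Example 1, with probability at least $1-e^{-cN}$, every permutation $P\ne I$ satisfies $\|L-L^P\|\ge c_1N^{-1/2}$.*

*Proof.* See Appendix D.

**Corollary 1.** *In Example 1, fix a $B$-bit family and $z\ge1$ with $B+z\le cN$, and let $\varepsilon$ be as in (4). With probability at least $1-e^{-z}-4/N$, the following holds for every member $\pi$ with $W_2(\pi(L),p_1)\le\sqrt N/2$. There is $\tilde L\in\mathcal R_\varepsilon(L)$ with optimal alignment $P_0=I$ and*

$$
W_2\big(\pi(\tilde L),\pi(L)\big)\ge\sqrt N/2 .
$$

*Hence any bound $W_2\le\Lambda\|E\|$ on the aligned distance that is valid for $\|E\|\le\varepsilon$ has $\Lambda\ge cN^{5/4}(B+z)^{-1/4}$.*

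*Proof.* See Appendix D.

Theorem 1 of [1] is stated for a minimum over permutations, but its proof bounds the distance at $P_0$. Corollary 1 concerns that aligned distance. It therefore bounds from below the right-hand side of their theorem, remainder included.

With bounded node features, the explicit size dependence of their bound is of order $N$: one factor $\sqrt N$ comes from signal norms and one from eigenvector misalignment. For an accurate model with $B=o(N)$, the other constants and the remainder cannot all stay bounded.

## IV. Generators Attaining the Limits

This section concerns Example 1. Write $\tilde S=I-\tilde L$, $\beta=(p-q)/(p+q)$, and $\gamma=\sqrt N/\ln N$.

### A. Features That Survive Perturbation

**Lemma 3.** *With probability $1-O(1/\sqrt{\ln N})$, some node $v$ has degree exceeding every other degree by more than $\gamma$. Moreover, for all $\varepsilon\le c_0N^{-1/2}$ and $\tilde L\in\mathcal U_\varepsilon(L)$:*

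1. *Each row of $\tilde S-S$ has at most $R:=16N^2\varepsilon^2$ entries of magnitude above $1/(4N)$.*
2. *The matrix $J=N\tilde S^2-\mathbf 1\mathbf 1^\top$ satisfies $\mu_i\mu_jJ_{ij}\ge\beta^2/2$ for all $i,j$.*

*Proof.* See Appendix E.

By the second property, the unordered pair of communities is easy to recover. The whole difficulty is deciding which one is positive. By the first property, rounding the entries of $\tilde S$ recovers each degree within $R$. The top-degree node can therefore settle the sign as long as $R$ is a small fraction of $\gamma$.

### B. A GNN Flow

A GNN cannot round the entries of $\tilde S$ directly, but the source noise lets it read them one column at a time.

**Theorem 3.** *Fix any polynomial reference filter $H$ of order $K$, and set $\alpha_t=0$ and $\Sigma_t=0$ in (1). There is a family of $2N$ ReLU GNNs with input $[x,\mathbf 1]$, five layers, width $O(N^6)$, and filter order $\max\{2,K\}$ with the following property. With probability $1-o(1)$, one of the resulting generators satisfies*

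$$
W_2(\pi(\tilde L),p_1)\le C\quad\text{for all }\tilde L\in\mathcal U_\varepsilon(L),\qquad \varepsilon=\frac{N^{-3/4}}{12\sqrt{\ln N}} .
$$

*Proof.* See Appendix F.

The error here is $O(1)$, while the failure level is $\omega=\sqrt N$. Taken together, Theorems 2 and 3 settle the role of the reference filter for wide GNN flows with $B=\Theta(\ln N)$ and $B\ge\log_2(2N)$. Replacing heat diffusion by any other filter improves the best attainable radius by a factor of at most $O((\ln N)^{3/4})$.

### C. The Complete Tradeoff

Additional bits help because they can record how the neighborhoods of a few nodes overlap.

**Theorem 4.** *For every integer $B\ge1$ there is a $B$-bit family such that, with probability $1-o(1)$, one member outputs exactly $p_1$ on all of $\mathcal U_\varepsilon(L)$, where $\varepsilon=cN^{-3/4}\min\{B,N\}^{1/4}/\ln N$. If $B\ge\binom N2$, one can take $\varepsilon=cN^{-1/2}$. Consequently,*

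$$
\frac{c}{\ln N}\,N^{-3/4}\min\{B,N\}^{1/4}\ \le\ \varepsilon^\star(N,B)\ \le\ C\,N^{-3/4}\min\{B,N\}^{1/4}, \tag{5}
$$

*and $\varepsilon^\star(N,\infty)=\Theta(N^{-1/2})$. The same bounds hold with $\mathcal F$ in place of $\mathcal R$.*

*Proof.* See Appendix G.

## V. Conclusion

On the two-community benchmark, the best possible robustness of an equivariant generator is governed by the graph size and by the number of bits learned about the graph. Up to logarithms, doubling the radius requires sixteen times as many bits, until the radius saturates at $N^{-1/2}$. Equivariance is the cause: the non-equivariant map $x_0\mapsto x_0+\mu$ is exact and ignores the graph.

These results are asymptotic and concern worst-case perturbations of dense graphs. They do not conflict with the gains reported in [1] at $N=20$ under random perturbations. They also do not apply when the source or auxiliary node features already distinguish the nodes.

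The constructions establish existence only. We do not claim that flow matching finds the network of Theorem 3, and the generators of Theorem 4 are not presented as GNNs. The logarithmic gap in (5) and the sparse case remain open.

## Appendix A. Proof of Theorem 1

Order the node pairs $e$, and let $U_e$ be independent uniform variables on $[0,1]$. Let $p_e$ be the edge probabilities of $\mathbb P$. Define successively

$$
X_e=\mathbb 1\{U_e\le p_e\},\qquad Y_e=\mathbb 1\{U_e\le p_e+\delta_e\},
$$

where $p_e+\delta_e$ is the conditional probability of edge $e$ under $\mathbb Q$, given the earlier entries of $Y$. Then $X\sim\mathbb P$ and $Y\sim\mathbb Q$. This is the sequential coupling of [8].

Let $\delta$ be the symmetric matrix with entries $\delta_e$ and zero diagonal. The chain rule and Pinsker's inequality give

$$
\mathbb E\|\delta\|_F^2=2\sum_e\mathbb E\delta_e^2\le\kappa .
$$

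Set $M=Y-X-\delta$. Given the earlier uniforms, $Y_e-X_e$ equals $\operatorname{sign}\delta_e$ with probability $|\delta_e|$ and is zero otherwise. Thus $|M_e|\le1$, its conditional mean is zero, and its conditional variance is at most $|\delta_e|$.

Expand

$$
\operatorname{tr}M^4=\sum_{i,j,k,l}M_{ij}M_{jk}M_{kl}M_{li}.
$$

A nonzero term with $i\ne k$ and $j\ne l$ involves four distinct pairs. Conditioning on everything before the latest of these pairs shows that the term has mean zero. The remaining terms are nonnegative, and hence

$$
\mathbb E\operatorname{tr}M^4\le2\sum_i\mathbb E\rho_i^2,\qquad \rho_i:=\sum_jM_{ij}^2 .
$$

Write $\rho_i=V_i+Z_i$, where $V_i$ is the sum of the conditional variances in row $i$. Then $0\le V_i\le\sum_j|\delta_{ij}|$, so $\sum_iV_i^2\le N\|\delta\|_F^2$. The term $Z_i$ is a sum of martingale differences, so

$$
\sum_i\mathbb EZ_i^2\le\sum_{i,j}\mathbb EM_{ij}^4\le\sum_{i,j}\mathbb E|\delta_{ij}|\le N\sqrt\kappa .
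$$

Using $\rho_i^2\le2V_i^2+2Z_i^2$, we obtain $\mathbb E\operatorname{tr}M^4\le4N(\kappa+\sqrt\kappa)$. Since $\|X-Y\|\le\|\delta\|_F+(\operatorname{tr}M^4)^{1/4}$, Jensen's inequality gives (3).

For the last claim, apply the construction to $\mathbb P(\cdot\mid\mathcal A)$ and $\mathbb P(\cdot\mid\mathcal A')$ with the same uniforms. Both divergences are at most $z$. For $1\le z\le N$, the right side of (3) is then at most $(1+8^{1/4})(Nz)^{1/4}\le3(Nz)^{1/4}$. The two coupled graphs are therefore at expected distance at most $6(Nz)^{1/4}$. ∎

## Appendix B. Proof of Lemma 1

A typical graph has all degrees at least $d_*:=qN/2$. Since $\mathbb E(D-A)\succeq q(NI-\mathbf 1\mathbf 1^\top)$, Weyl's inequality shows that the second smallest eigenvalue of $D-A$ is at least $qN/2$. As $D\preceq NI$, the second smallest eigenvalue of $L$ is at least $\lambda:=q/2$.

Let $F=D^{-1/2}-D'^{-1/2}$. The degree vectors differ by $(A-A')\mathbf 1$, so

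$$
\|FA'\|\le\sqrt N\,\|F\|_F\le\tfrac12Nd_*^{-3/2}\|A-A'\| .
$$

Inserting this in

$$
S-S'=D^{-1/2}(A-A')D^{-1/2}+FA'D^{-1/2}+D'^{-1/2}A'F
$$

gives

$$
\eta:=\|L-L'\|\le\frac{2N}{d_*^2}\|A-A'\|=\frac{8\|A-A'\|}{q^2N}.
$$

This proves the first claim.

Let $v,v'$ be unit vectors spanning the kernels of $L,L'$. Put $Q=I-vv^\top$, $Q'=I-v'v'^\top$, and $E=Q'-Q$. Then

$$
\|E\|=\|Q'v\|\le\|L'v\|/\lambda\le\eta/\lambda .
$$

Because $QL=LQ=L$,

$$
\tilde L:=L+\tfrac12(EL+LE)=\tfrac12(Q'L+LQ').
$$

Thus $W=\tilde L-L'$ satisfies $v'^\top Wv'=0$ and $\|W\|\le3\eta/\lambda$.

In an orthonormal basis starting with $v'$, write $L'=\operatorname{diag}(0,\Lambda_0)$ with $\Lambda_0\succeq\lambda I$, and set

$$
W=\begin{pmatrix}0&b^\top\\ b&W_0\end{pmatrix},\qquad
E'=\begin{pmatrix}0&2b^\top\Lambda_0^{-1}\\ 2\Lambda_0^{-1}b&2\int_0^\infty e^{-s\Lambda_0}W_0e^{-s\Lambda_0}ds\end{pmatrix}.
$$

Then $\tfrac12(E'L'+L'E')=W$ and $\|E'\|\le3\|W\|/\lambda$. Hence $\tilde L$ lies in both relative balls whenever $\varepsilon\ge9\eta/\lambda^2$. ∎

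## Appendix C. Proof of Theorem 2

Fix a member $\pi$ and one of the two models $\mathcal N\in\{\mathcal R,\mathcal F\}$. Let $\mathcal A$ be the set of typical graphs for which $\pi$ is reliable on $\mathcal N_\varepsilon(L)$. Let $\mathcal A'$ be its image under $\Pi$. Both the law of $G$ and typicality are invariant under $\Pi$, so $\mathcal A'$ consists of typical graphs and $\mathbb P(\mathcal A')=\mathbb P(\mathcal A)$.

Let $G\in\mathcal A$ and $G'\in\mathcal A'$. On $\mathcal N_\varepsilon(L)$, the output of $\pi$ is at distance less than $\omega$ from $p_1$. By equivariance, on $\mathcal N_\varepsilon(L')$ it is at distance less than $\omega$ from $p_1^\Pi$. By (2) and the triangle inequality, the two sets are disjoint. Lemma 1 then gives

$$
\|A-A'\|>cN\varepsilon\qquad\text{for all }A\in\mathcal A,\ A'\in\mathcal A'. \tag{6}
$$

Put $s=B+z+1\le2(B+z)$, and take the constant in (4) large enough.

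*Case $s\le N$.* If $\mathbb P(\mathcal A)\ge e^{-s}$, Theorem 1 produces a pair at distance at most $6(Ns)^{1/4}$, contradicting (6). So $\mathbb P(\mathcal A)<e^{-s}$. A union bound over the members and both models gives total probability at most $2^{B+1}e^{-s}\le e^{-z}$.

*Case $s>N$.* Every typical graph has $\|A-A^\Pi\|\le2C_0\sqrt N$. Since $\min\{B+z,N\}\ge N/2$, condition (6) forces $\mathcal A$ to be empty, for every member.

Adding the probability $3/N$ that $G$ is not typical completes the proof. ∎

## Appendix D. Proofs of Lemma 2 and Corollary 1

Let a permutation $\sigma$ move exactly $k\ge2$ nodes. It moves every pair $\{i,j\}$ with $\sigma(i)\ne i$ and $j\notin\{i,\sigma(i)\}$, and hence at least $k(N-2)/2$ pairs.

The moved pairs form cycles under $\sigma$. A cycle of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint couples $(e,\sigma e)$. We thus obtain at least $k(N-2)/6$ independent comparisons of $A_e$ with $A_{\sigma e}$. Each is a mismatch with probability at least $q(1-p)$.

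By Hoeffding's inequality, there are at least $ckN$ mismatches, except with probability $e^{-ckN}$. At most $N^k$ permutations move exactly $k$ nodes, so a union bound covers all $\sigma$.

Every mismatched pair contains a moved node. Hence some row of $L-L^P$ has at least $cN$ entries of magnitude at least $1/N$. The norm of that row proves Lemma 2. ∎

For Corollary 1, Theorem 2 gives $\tilde L\in\mathcal R_\varepsilon(L)$ with $W_2(\pi(\tilde L),p_1)\ge\sqrt N$. The triangle inequality gives the displayed bound.

The optimal alignment also has $\tilde L^{P_0}\in\mathcal R_\varepsilon(L)$, so $\|L-L^{P_0}\|\le4\varepsilon$. If $B+z\le cN$ with $c$ small, then $4\varepsilon<c_1N^{-1/2}$, and Lemma 2 forces $P_0=I$. Finally, $\Lambda\ge\sqrt N/(2\varepsilon)$. ∎

## Appendix E. Proof of Lemma 3

**Degree gap.** Put $n=N/2$. For a node $u$, let $X_u\sim\mathrm{Bin}(n-1,p)$ count its neighbors in its own half, and let $Y_u=d_u-X_u$. Let $m_u$ be the maximum degree of $G-u$. Then $X_u$ is independent of $t_u:=m_u-Y_u$.

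Deleting $u$ changes each other degree by at most one. This has two consequences:

- If $u$ has maximum degree and another node is within $\gamma$ of it, then $t_u\le X_u\le t_u+\gamma+1$.
- If $X_u\ge t_u+2$, then $u$ is the unique node of maximum degree.

Let $f$ be the mass function of $X_u$, and set $k_0=(n-1)p+\sqrt{N\ln N}$ and $\ell=\lfloor\sqrt{N/\ln N}\rfloor$. For $0\le j\le k_0+\ell$,

$$
\frac{f(j+1)}{f(j)}=\frac{(n-1-j)p}{(j+1)(1-p)}\ge1-C\sqrt{\frac{\ln N}{N}} .
$$

So $f(k+i)\ge cf(k)$ for $0\le k\le k_0$ and $0\le i\le\ell$. It follows that $f(k)\le(C/\ell)\,\mathbb P(X_u\ge k+2)$. Conditioning on $t_u$ gives

$$
\mathbb P(t_u\le X_u\le t_u+\gamma+1,\ X_u\le k_0)\le\frac{C(\gamma+2)}{\ell}\,\mathbb P(X_u\ge t_u+2).
$$

The events on the right are disjoint for different $u$. Also, $\mathbb P(X_u>k_0)\le N^{-4}$ by Hoeffding's inequality. Summing over $u$ bounds the probability of a gap of at most $\gamma$ by $C(\gamma+2)/\ell+N^{-3}=O(1/\sqrt{\ln N})$.

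**Property 1.** Each row of $\tilde S-S$ has norm at most $\varepsilon$, which gives the claim.

**Property 2.** With probability $1-O(1/N)$, all degrees and all counts of common neighbors lie within $2\sqrt{N\ln N}$ of their means. The degrees are then $(1+o(1))N(p+q)/2$. The common-neighbor counts are $(1+o(1))N(p^2+q^2)/2$ within a half and $(1+o(1))Npq$ across. Hence, uniformly,

$$
N(S^2)_{ij}=1+\beta^2\mu_i\mu_j+o(1)\quad(i\ne j),\qquad N(S^2)_{ii}=\frac2{p+q}+o(1).
$$

Note that $2/(p+q)\ge1+\beta^2$. The columns of $S$ have norm $O(N^{-1/2})$, so

$$
N\,|(\tilde S^2-S^2)_{ij}|\le C\varepsilon\sqrt N+N\varepsilon^2 .
$$

This is at most $\beta^2/4$ when $c_0$ is small. ∎

## Appendix F. Proof of Theorem 3

**The network.** Let $r(y)=\min\{\max\{y,0\},1\}$, which is a difference of two ReLUs. Put $w=N^{-5}$ and $w'=N^{-8}$. For integers $|b|\le N^6$, let $\phi_b$ be the trapezoid that vanishes outside $(bw,(b+1)w)$ and equals $1$ on $[bw+w',(b+1)w-w']$. It is a combination of four ReLUs.

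For parameters $\tau\in\{0,\dots,N-1\}$ and $s\in\{\pm1\}$, define, with all functions applied entrywise,

$$
\begin{aligned}
y_b&=\phi_b(x), &
\hat d&=\sum_b r\big(2N\tilde Sy_b-\tfrac12\mathbf 1\big),\\
a&=r(\hat d-\tau\mathbf 1), &
m&=s\Big[2r\big(\tfrac12\mathbf 1+\beta^{-2}(N\tilde S^2a-\mathbf 1)\big)-\mathbf 1\Big].
\end{aligned}
$$

These are four ReLU graph-convolutional layers. They also carry the channels $\mathbf 1$, $\max\{x,0\}$ and $\max\{-x,0\}$. A fifth, linear layer outputs $u=m-H(\tilde L)x$.

The dynamics (1) become $\dot x=m(x)$. This field is Lipschitz and has entries in $[-1,1]$. Only $\tau$ and $s$ depend on $G$.

**The noise separates the nodes.** Call node $j$ *clean* at $x$ if $\phi_b(x)$ equals the coordinate vector $e_j$ for some $b$. With probability $1-O(1/N)$ over $\xi=x_0$, all of the following hold:

- $\max_i|\xi_i|\le N-1$.
- For distinct $i,j$ in the same half, $|\xi_i-\xi_j|>w$ and $\operatorname{dist}(\xi_i-\xi_j,w\mathbb Z)>2w'$.
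- For distinct $(i,j),(k,l)\in V_+\times V_-$, $|\xi_i-\xi_j-\xi_k+\xi_l|>2w$.

Indeed, the linear forms in the last two items are Gaussian with variance $2$ or $4$. Their total failure probability is $O(N^2w'/w+N^4w)=O(1/N)$.

On this event, consider $x=\xi+t\mu$ for any $t\in[0,1]$. Differences within a half do not depend on $t$, so at most one node per half is within $w'$ of the grid $w\mathbb Z$. Differences across the halves all shift by $2t$, so at most one pair of nodes is within $w$ of each other. Thus at most four nodes are not clean.

**The velocity is correct.** Work on the event of Lemma 3. A zero channel $y_b$ contributes nothing to $\hat d_i$. A channel $y_b=e_j$ contributes exactly $A_{ij}$ whenever $|\tilde S_{ij}-S_{ij}|\le1/(4N)$. There are at most four other channels, and every contribution lies in $[0,1]$. Therefore

$$
|\hat d_i-d_i|\le R+4\le\gamma/9+4\le\gamma/4 .
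$$

Choose $\tau=\lfloor d_v-\gamma/2\rfloor$ and $s=\mu_v$. Then $\hat d_v\ge\tau+1$, and $\hat d_i\le\tau$ for $i\ne v$, so $a=e_v$. Property 2 of Lemma 3 gives $m=s\mu_v\mu=\mu$.

Hence $t\mapsto\xi+t\mu$ solves the ODE, and by uniqueness $x_1=x_0+\mu$. Off the good event for $\xi$, we still have $\|x_1-x_0-\mu\|\le2\sqrt N$. Coupling $x_1$ with $x_0+\mu\sim p_1$ gives $W_2^2\le4N\cdot O(1/N)$. ∎

## Appendix G. Proof of Theorem 4

The upper bound in (5) is Theorem 2 with $z=1$. For the lower bound we give three constructions. The first two use the matrix $J$ of Lemma 3 and the rounded graph

$$
\hat A_{ij}=\mathbb 1\{\tilde S_{ij}\ge1/(2N)\},\qquad i\ne j .
$$

On the event of Lemma 3, the signs of $J$ reveal the unordered partition $\{V_+,V_-\}$. Each row of $\hat A$ differs from that of $A$ in at most $R$ places.

A generator outputs $p_0$ whenever its rule meets a tie or is undefined. No rule refers to node labels, so all the generators are equivariant.

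**Case $B<C_1\ln^2N$.** Find the node of largest degree in $\hat A$. Output a Gaussian with identity covariance, mean $s$ on that node's half, and mean $-s$ on the other. Here $s\in\{\pm1\}$ is the only trained bit.

For small $c$, the stated $\varepsilon$ gives $R<\gamma/2$. The selected node is then $v$, and $s=\mu_v$ yields $p_1$.

**Case $B\ge C_1\ln^2N$.** We may assume $B\le N$. Let $k=O(\ln N)$ be the least integer with $\max\{p,1-p\}^k\le1/(2B)$.

Under the Bernoulli($p$) product law, each point of $\{0,1\}^k$ has mass at most $1/(2B)$. Order the points, let $\Psi$ be the cumulative mass function, and set $\chi=\lceil B\Psi\rceil$. Each of the $B$ values of $\chi$ has probability at least $1/(2B)$.

For $\theta\in\{\pm1\}^B$ and an adjacency matrix $W$ on $n=N/2$ nodes, define

$$
T_\theta(W)=\max_{u_0,\dots,u_k\ \mathrm{distinct}}\ \sum_{j\notin\{u_0,\dots,u_k\}}(W_{u_0j}-p)\,\theta_{\chi(W_{u_1j},\dots,W_{u_kj})}.
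$$

The generator $\pi_\theta$ evaluates $T_\theta$ on the two subgraphs that $\hat A$ induces on the halves. It assigns mean $+1$ to the half with the larger value and $-1$ to the other, with identity covariance.

Let $A_\pm$ be the subgraphs that $G$ induces on $V_\pm$. Fix $u_0,\dots,u_k\in V_+$ in advance and, summing over the remaining $j\in V_+$, put

$$
Z_b=\sum_j(A_{u_0j}-p)\,\mathbb 1\{\chi(A_{u_1j},\dots,A_{u_kj})=b\}.
$$

Choose $\theta_b$ to be the sign of $Z_b$, taking $+1$ at zero. Then $T_\theta(A_+)\ge\sum_b|Z_b|$.

Each $Z_b$ is a sum of independent centered variables bounded by $1$. Its variance satisfies $\nu_b\ge cN/B\ge c$, and $\mathbb EZ_b^4\le3\nu_b^2+\nu_b$. Hölder's inequality gives

$$
\mathbb E|Z_b|\ge\frac{(\mathbb EZ_b^2)^{3/2}}{(\mathbb EZ_b^4)^{1/2}}\ge\frac{\nu_b}{\sqrt{3\nu_b+1}}\ge c\sqrt{N/B}.
$$

Changing the edges from one node $j$ to $u_0,\dots,u_k$ alters $\sum_b|Z_b|$ by at most $2$. By the bounded differences inequality, with probability at least $1-1/N$,

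$$
T_\theta(A_+)\ge c\sqrt{NB}-\sqrt{N\ln N}.
$$

The subgraph $A_-$ is independent of $\theta$. For each tuple in $V_-$, the summands defining $T_\theta$ are independent, centered, and bounded by $1$. Hoeffding's inequality and a union bound over at most $N^{k+1}$ tuples give, with probability at least $1-1/N$,

$$
T_\theta(A_-)\le\sqrt{(k+2)N\ln N}\le C\sqrt N\ln N .
$$

For large $C_1$, we conclude that $T_\theta(A_+)-T_\theta(A_-)\ge c_2\sqrt{NB}$.

Replacing $A$ by $\hat A$ affects at most $(k+1)R$ summands of any tuple, so each value of $T_\theta$ moves by at most $2(k+1)R$. The decision is unchanged if $4(k+1)R<c_2\sqrt{NB}$. This holds for all $\varepsilon\le cN^{-3/4}B^{1/4}/\sqrt{\ln N}$, which covers the stated radius.

**Case $B\ge\binom N2$.** Index the generators by graphs $G_0$ without isolated nodes, and take $\varepsilon=c_1N^{-1/2}/3$. If exactly one permutation $P$ satisfies $\|\tilde L-L_0^P\|\le\varepsilon$, output $p_1^P$. Otherwise output $p_0$. This rule is equivariant.

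For $G_0=G$ and $\tilde L\in\mathcal U_\varepsilon(L)$, Lemma 2 shows that the only such permutation is $P=I$. The output is therefore $p_1$.

Finally, $\mathcal R_{\varepsilon/2}\subseteq\mathcal U_\varepsilon$ and $\mathcal F_\varepsilon\subseteq\mathcal U_\varepsilon$, which gives the lower bounds on the optimal radius in both models. ∎
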